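\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IQ}{\mathbb{Q}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Wo}{W_{\mathrm{odd}}}
\newcommand{\We}{W_{\mathrm{even}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\title{Detection of Communities from Vote Totals\\ in a Block Spin Ising Model}
\author{Claude}
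\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Community detection in the block spin Ising model relies on access to
individual votes. We ask what can be detected if only the total of each
election is published. We show that totals determine the quotient of the model
by its coarsest equitable partition. For almost all parameters this is the
whole model: the number of groups, their sizes, and every coupling constant.
For ferromagnetic couplings it suffices to know the margin of victory, or the
free energy, on any interval of low temperatures. For arbitrary couplings at
any temperature, it suffices to know the response to a uniform bias. If there
are at most $M$ groups, then $M(M+3)/2$ generically chosen elections give a
consistent estimator as the population $N$ grows, with error of order
$N^{-1/2}$ when the coupling matrix is invertible. The proofs rest on Ax's
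transcendence theorem. They also show that every model has finitely many pure
states and is critical at only finitely many temperatures, and they identify
the groups which the pure states of a ferromagnet fail to separate.
\end{abstract}

\section{Introduction and Results}

Community detection in the block spin Ising model goes back to Berthet,
Rigollet, and Srivastava \cite{BRS}, who recovered two identical groups from a
sample of voting configurations. L\"owe and Schubert \cite{LS} treated the
critical line. Ballesteros, Mena, P\'erez, and Toth \cite{BMPT} passed to any
number of groups with different sizes and interactions, and proposed using
their method to count the members of a party who prefer to stay hidden. In all
three articles the observer knows how each individual voted on each question.
But ballots are usually secret, and then an election yields a single number,
the vote total. Totals cannot say who belongs to which group. Can they still
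reveal how many groups there are, how large they are, and how they interact?

We show that they can, up to one combinatorial obstruction: groups which
receive the same colour under colour refinement of the coupling matrix have to
be merged. The same obstruction answers a second question raised by
\cite{BMPT}. The low temperature theorem of that article assumes that the
minima of the free energy are non-degenerate and that they separate the groups.
We prove that the first hypothesis holds for every coupling matrix at all but
finitely many temperatures. For a ferromagnet, the second holds at all but
finitely many low temperatures if the groups have different colours, and at no
temperature otherwise.

Earlier work on estimating the coupling constants, such as \cite{FVC,BFGT},
starts from votes sorted into known groups. We know of no previous
identification result based on totals alone. Limit theorems for the model can
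be found in \cite{FC,KT,CMO}. Finiteness of the set of pure states is stated in
\cite[Lemma 2]{FC} for positive definite couplings, but the proof takes for
granted that the solutions of the mean-field equation are isolated. This does
not follow from analyticity (see Section \ref{subsec:example}), and later
results, such as \cite[Lemma 1.9]{BMPT} and \cite[Theorem 3.3]{CMO}, assume
non-degeneracy.

Several ideas in this article come from other fields. Golubitsky, Stewart, and
T\"or\"ok \cite{GST} proved that the coincidences among the coordinates of a
hyperbolic network equilibrium form an equitable partition if they survive all
admissible perturbations of the vector field. Here only one scalar parameter
may be perturbed. Transcendence and linear independence arguments show that
graph neural networks of finite depth can perform colour refinement
\cite{KB,BKR}. Feedforward networks built from $\tanh$ were identified from
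their output by Sussmann \cite{Sus} and Fefferman \cite{Fef}, and we use
Sussmann's linear independence lemma. Our difficulty is that the equilibrium is
defined implicitly and observed only along a curve. Finally, we pass from an
interval of parameters to finitely many by a dimension count of the kind used
by Sontag \cite{Son}.

\subsection{The Block Spin Ising Model}

A \emph{model} with $M$ groups is a pair $\theta=(\alpha,J)$, where
$\alpha\in\IR^M$ is a probability vector with positive entries and
$J\in\IR^{M\times M}$ is symmetric. We write $J>0$ if $J$ is positive definite,
but we do not assume this. A population of $N$ voters is divided into groups of
sizes $N_l=\alpha_lN$. Statements about finite populations refer to rational
$\alpha$ and to those $N$ for which all $N_l$ are integers.

\begin{defn}
Let $\beta>0$ and $h\in\IR$. A voting configuration $x\in\{-1,1\}^N$ in which
the votes of group $l$ sum to $S_l$ has probability
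\[
\IP_{\beta,h}(x):=Z^{-1}\exp\Big(\frac{\beta}{2}\sum_{l,k=1}^M
\frac{J_{l,k}}{\sqrt{N_lN_k}}S_lS_k+hS\Big),\qquad S:=\sum_{l=1}^MS_l .
\]
We call $S$ the \emph{vote total}.
\end{defn}

The setting of \cite{BMPT} is $h=0$ with coupling matrix $\beta J>0$. The
inverse temperature $\beta$ measures how strongly voters influence each other
on a given question, and $h$ is a bias shared by all voters.

Functions of one variable are applied to vectors entrywise, and
$\one:=(1,\ldots,1)^T$. The total coupling of one voter in group $l$ to all of
group $k$ is
\[
A_{l,k}:=J_{l,k}\sqrt{\alpha_k/\alpha_l}.
\]
The matrix $A$ is self-adjoint for
$\langle x,y\rangle_\alpha:=\sum_l\alpha_lx_ly_l$. Set
$\eta(s):=\frac{1+s}2\ln(1+s)+\frac{1-s}2\ln(1-s)$ and
\[
\Phi(m):=\frac\beta2\langle m,Am\rangle_\alpha
+\sum_{l=1}^M\alpha_l\big(hm_l-\eta(m_l)\big),\qquad m\in[-1,1]^M.
\]
By Stirling's formula (see e.g.\ \cite[Section 4.2]{CMO}), the free energy is
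\[
p_\theta(\beta,h):=\lim_{N\to\infty}\frac1N\ln(2^{-N}Z)=\max\Phi ,
\]
and the vector $\hat m:=(S_l/N_l)_l$ concentrates near the maximisers of
$\Phi$. We call these the \emph{pure states}. As $\eta'(\pm1)=\pm\infty$, they
are interior points. Hence they have the form $m=\tanh u$, where $u$ solves the
\emph{mean-field equation}
\begin{equation}\label{eq:MF}
u=\beta A\tanh u+h\one .
\end{equation}
Using $\eta(\tanh s)=s\tanh s-\ln\cosh s$, we obtain for every solution
\begin{equation}\label{eq:value}
\Phi(\tanh u)=\alpha\cdot\varphi_h(u),\qquad
\varphi_h(s):=\ln\cosh s-\tfrac12(s-h)\tanh s .
\end{equation}
Let $D(u):=\diag(1-\tanh^2u_l)$. The Hessian of $\Phi$ at $\tanh u$, with
respect to $\langle\cdot,\cdot\rangle_\alpha$, is $\beta A-D(u)^{-1}$. We say
the model is \emph{non-critical} at $(\beta,h)$ if $\det(I-\beta AD(u))\neq0$
at every pure state.

\begin{rem}\label{rem:F}
For $J>0$ and $h=0$, the article \cite{BMPT} works with
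\[
F(z)=\tfrac12z^T(\beta J)^{-1}z-\sum_l\alpha_l\ln\cosh(z_l/\sqrt{\alpha_l}).
\]
The critical points of $F$ are $z_l=\sqrt{\alpha_l}\,u_l$ with $u$ solving
\eqref{eq:MF}. There $F(z)=-\Phi(\tanh u)$, and the Hessian is
$(\beta J)^{-1}-D(u)$. So the global minima of $F$ correspond to the pure
states, and the two notions of non-criticality agree. We read the separation
hypothesis of \cite[Theorem 1.13]{BMPT} as saying that for $l\neq k$ some pure
state has $m_l\neq m_k$. It is printed in terms of $z_l$, but the correlations
computed in that article depend on $z_l/\sqrt{\alpha_l}$.
\end{rem}

\begin{defn}
A model is a \emph{ferromagnet} if $J$ is non-zero, irreducible, and has
non-negative entries. We then let $\beta_c=\beta_c(\theta)$ be the reciprocal
of the largest eigenvalue of $J$.
\end{defn}

For $h=0$, the pure states of a ferromagnet are $\pm m_\theta(\beta)$, where
$m_\theta(\beta)$ vanishes for $\beta\leq\beta_c$ and has positive entries for
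$\beta>\beta_c$ (Lemma \ref{lem:ferro}). Thus the margin of victory $|S|/N$
converges in probability to $\mu_\theta(\beta):=\alpha\cdot m_\theta(\beta)$.

\begin{defn}
A partition of the set of groups is \emph{equitable} if the space of vectors
which are constant on its blocks is invariant under $A$. Equivalently, for any
blocks $a,b$, the sum $\bar A_{a,b}:=\sum_{k\in b}A_{l,k}$ does not depend on
$l\in a$. The corresponding \emph{quotient} is the model with one group per
block, sizes $\bar\alpha_a:=\sum_{l\in a}\alpha_l$, and coupling constants
$\bar J_{a,b}:=\bar A_{a,b}\sqrt{\bar\alpha_a/\bar\alpha_b}$.
\end{defn}

The matrix $\bar J$ is symmetric because
$\bar\alpha_a\bar A_{a,b}=\bar\alpha_b\bar A_{b,a}$. Intersecting the invariant
spaces shows that there is a coarsest equitable partition. It is found by
colour refinement: start with one block, and keep splitting blocks according to
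the sums $\sum_{k\in b}A_{l,k}$.

\begin{defn}
The blocks of the coarsest equitable partition are the \emph{colour classes},
and its quotient is the \emph{reduced model}. A model is \emph{reduced} if all
groups have different colours. Two models are \emph{equivalent} if their
reduced models coincide up to relabelling the groups.
\end{defn}

The equitable partitions of a quotient correspond to the coarser equitable
partitions of the original model. Hence a model is equivalent to each of its
quotients. A model is reduced as soon as the row sums of $A$ are distinct, so
almost every model is reduced.

\subsection{Results}

We vary one parameter $\tau$ from election to election. In the
\emph{temperature design}, $(\beta,h)=(\tau,0)$ with $\tau>0$. In the
\emph{bias design}, $\beta$ is fixed and $h=\tau\in\IR$. The set of possible
limits of $S/N$ is
\[
\cS(\theta,\tau):=\{\alpha\cdot m\mid m\text{ is a pure state of }\theta
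\text{ at }\tau\}.
\]

\begin{defn}
The symbol $L(M)$ stands for a bound $2^{CM^2}$, where $C$ is an absolute
constant which may differ between statements. For $u\in\IR^M$, we set
\[
\Wo(u):=\{f(u)\mid f\text{ odd}\},\qquad
\We(u):=\{f(u)\mid f\text{ even},\ f(0)=0\},
\]
where $f$ ranges over functions $\IR\to\IR$. We call $u$ \emph{unpaired} if
$u_l+u_k\neq0$ for all $l,k$, including $l=k$. In that case both spaces consist
of all vectors which are constant on the level sets of $u$.
\end{defn}

All our results are derived from the following theorem, which requires no
assumption on the matrix.

\begin{thm}\label{thm:MF}
Let $A\in\IR^{M\times M}$, $c\in\IR^M$, and $c_0\in\IR$. For every $(\beta,h)$,
equation \eqref{eq:MF} has at most $L(M)$ solutions. Moreover, in either
design, all but at most $L(M)$ of the pairs $(\tau,u)$ which solve
\eqref{eq:MF} have these properties:
\begin{enumerate}
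\item[(a)] $\det(I-\beta AD(u))\neq0$.
\item[(b)] $\Wo(u)$ is invariant under $A$. In the bias design, $u$ is also
unpaired.
\item[(c)] If $c\cdot\tanh u=0$, then $c\cdot v=0$ for all $v\in\Wo(u)$.
\item[(d)] If $c\cdot\varphi_h(u)=c_0$, then $c\cdot v=0$ for all
$v\in\We(u)$.
\end{enumerate}
\end{thm}

The proof is given in Section \ref{sec:MF}. A first consequence concerns the
hypotheses of \cite{BMPT}.

\begin{cor}\label{cor:pure}
Let $h=0$. At every temperature, a model with $M$ groups has at most $L(M)$
pure states. For all but at most $L(M)$ values of $\beta$:
\begin{enumerate}
\item[(i)] The model is non-critical.
\item[(ii)] Any two pure states $m,m'$ satisfy
$\sum_{l:|m_l|=s}\alpha_l=\sum_{l:|m'_l|=s}\alpha_l$ for all $s$.
\item[(iii)] If the model is a ferromagnet and $\beta>\beta_c$, then two
entries of $m_\theta(\beta)$ are equal if and only if the two groups have the
same colour.
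\end{enumerate}
\end{cor}

By (ii), if different sets of groups have different total sizes, then outside
the exceptional temperatures the pure states differ only in the signs of their
entries, so there are at most $2^M$ of them.

Here is the idea behind the proofs. Along a curve of solutions, \eqref{eq:MF}
expresses $u$ rationally in terms of $\tau$ and the exponentials $e^{u_l}$. By
Ax's theorem, this leaves no room for any further algebraic relation, apart
from those which come from linear relations among the $u_l$. To compare two
models, we regard them as two non-interacting halves of one system. Equality of
their totals is an algebraic relation in that system. It can hold only if the
terms cancel one by one, which matches the groups of one model with those of
the other.

We now state the three main theorems.

\begin{thm}[Identification in the Low Temperature Regime]\label{thm:low}
Let $\theta,\theta'$ be ferromagnets with at most $M$ groups. If they are
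equivalent, then $\mu_\theta=\mu_{\theta'}$ and
$p_\theta(\cdot,0)=p_{\theta'}(\cdot,0)$. If they are not, then for all but at
most $L(M)$ values $\beta>\beta_c(\theta)$,
\[
\mu_\theta(\beta)\neq\mu_{\theta'}(\beta),\qquad
p_\theta(\beta,0)\neq p_{\theta'}(\beta,0),
\]
and no entry of $m_\theta(\beta)$ equals an entry of $m_{\theta'}(\beta)$.
\end{thm}

So on any interval of low temperatures, the margin of victory determines the
reduced model. The same is true of the free energy, and of the magnetisation of
any single group.

\begin{thm}[Identification at Any Temperature]\label{thm:bias}
Consider the bias design at any $\beta>0$. Let $\theta,\theta'$ be inequivalent
models with at most $M$ groups, and let $c_0\in\IR$. For all but at most $L(M)$
values of $h$,
\[
\cS(\theta,h)\cap\cS(\theta',h)=\emptyset\qquad\text{and}\qquad
p_\theta(\beta,h)-p_{\theta'}(\beta,h)\neq c_0 .
\]
In particular, the restriction of
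$h\mapsto\lim_N\frac1N\ln\IE_{\beta,0}\,e^{hS}$ to any open interval determines
the reduced model.
\end{thm}

The last statement involves only the distribution of the total in the unbiased
model at a single temperature.

\begin{thm}[Reconstruction from Finitely Many Totals]\label{thm:finite}
Fix $M$ and set $n:=M(M+3)/2$. In the temperature design, let $\Theta$ be the
set of ferromagnets with at most $M$ groups, $\theta\in\Theta$, and
$\cT:=(\beta_c(\theta),\infty)$. In the bias design, let $\Theta$ be the set of
all models with at most $M$ groups, $\theta\in\Theta$, and $\cT:=\IR$. For
Lebesgue almost every $(\tau_1,\ldots,\tau_n)\in\cT^n$:
\begin{enumerate}
\item[(i)] If $\theta'\in\Theta$ and
$\cS(\theta',\tau_i)\cap\cS(\theta,\tau_i)\neq\emptyset$ for all $i$, then
$\theta'$ is equivalent to $\theta$.
\item[(ii)] Suppose $\theta$ is reduced and one election is held at each
$\tau_i$. The estimator $\hat\theta_N$ of Definition \ref{def:est}, whose only
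data are the $n$ totals, has the correct number of groups with probability
tending to $1$. Up to relabelling, it converges in probability to $\theta$.
\item[(iii)] If in addition $J$ is invertible, the error of $\hat\theta_N$ is
$O_\IP(N^{-1/2})$.
\end{enumerate}
\end{thm}

In general, a bounded number of totals cannot see beyond the reduced model:

\begin{prop}\label{prop:limit}
Suppose that $\theta$ is a ferromagnet, $h=0$, and $\beta>\beta_c$, or else
that $I-\beta J>0$ and $h$ is arbitrary. Then the total variation distance
between the laws of $S$ under $\theta$ and under its reduced model tends to $0$
as $N\to\infty$.
\end{prop}

\begin{rem}
The number $n$ exceeds the number of unknown parameters by one, and $n-2$
elections do not suffice. Indeed, the margins of a ferromagnet at $n-2$ given
low temperatures depend analytically on its $n-1$ parameters. By the constant
rank theorem, almost every such model lies on a curve of inequivalent models
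with the same margins. We also point out the limits of Theorem
\ref{thm:finite}: the $\tau_i$ must be known, the constant in (iii) is not
explicit, and we make no claim about the cost of computing $\hat\theta_N$.
\end{rem}

\begin{rem}
Take equal group sizes and let $J$ be the adjacency matrix of a connected graph
on $M\geq2$ vertices. For two such graphs, equivalence is fractional
isomorphism \cite{RSU}, which is also characterised by equal numbers of
homomorphisms from every tree \cite{Dv,DGR}. Theorem \ref{thm:low} gives a
characterisation by one function of one variable: the graphs are fractionally
isomorphic if and only if their mean-field Ising free energies agree.
\end{rem}

Section \ref{subsec:example} gives examples. In Section \ref{sec:recovery} we
deduce the results above from Theorem \ref{thm:MF}. Section \ref{sec:MF}
contains the transcendence arguments. The Appendix states the theorems we quote
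and proves two standard lemmas about the model.

\subsection{Counting Party Members under a Secret Ballot}\label{subsec:example}

Consider three groups of equal size, so that $A=J$, and the coupling matrices
\[
J_1=\begin{pmatrix}0.7&0.2&0.2\\0.2&0.6&0.1\\0.2&0.1&0.5\end{pmatrix},\quad
J_2=\begin{pmatrix}0.7&0.2&0.1\\0.2&0.5&0.3\\0.1&0.3&0.6\end{pmatrix},\quad
J_3=\begin{pmatrix}10&2&0\\2&2&1\\0&1&5\end{pmatrix}.
\]
The matrix $J_1$ is the three-party example of \cite{BMPT}. It is invertible
and its row sums are distinct. Suppose an observer knows only that the society
is a ferromagnet with at most three groups. From the results of nine referenda
at generic known low temperatures, the observer learns that there are exactly
three parties, and obtains their shares of the population and all six coupling
constants up to $O_\IP(N^{-1/2})$.

All row sums of $J_2$ equal $1$, so its reduced model is the single-group
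Curie-Weiss model. The three parties have different internal couplings, but no
bounded number of low temperature totals reveals that they exist.

The matrix $J_3$ shows that exceptional temperatures occur. The model is
reduced and $\beta_c<1/10$. At $\beta=1/10$, the positive solution of
\eqref{eq:MF} satisfies $u_3<(u_2+5u_3)/10$, so $u_3<u_2$. As $\beta\to\infty$,
we have $m_\theta(\beta)\to\one$ and $u/\beta\to(12,5,6)^T$. By continuity,
$u_2=u_3$ at some intermediate $\beta$.

Finally, analyticity alone does not give Theorem \ref{thm:MF}. Let $M=3$,
$A=I-\frac13\one\one^T$, and $h=0$, and replace $\tanh s$ by its Taylor
polynomial $s-s^3/3$. For $u\cdot\one=0$ we have $Au^3=\frac12\|u\|^2u$. So for
every $\beta>1$ the whole circle $u\cdot\one=0$, $\|u\|^2=6(1-1/\beta)$
consists of solutions.

\section{Recovery of the Group Structure from Totals}\label{sec:recovery}

In this section we assume Theorem \ref{thm:MF}. In each application, a value of
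$\tau$ is called \emph{exceptional} if it belongs to one of the at most $L(M)$
excluded pairs.

\subsection{Comparison of Two Models}

Let $\theta,\theta'$ be models with matrices $A,A'$. If $u$ and $u'$ solve
their mean-field equations at the same $(\beta,h)$, then $U:=(u,u')$ solves
\eqref{eq:MF} for the block diagonal matrix $A\oplus A'$. We set
$c:=(\alpha,-\alpha')$.

\begin{lem}\label{lem:compare}
Suppose $U$ is unpaired and $\Wo(U)$ is invariant under $A\oplus A'$. Each of
the following conditions implies that $\theta$ and $\theta'$ are equivalent:
\begin{enumerate}
\item[(i)] $c\cdot v=0$ for all $v\in\Wo(U)$.
\item[(ii)] Both models are ferromagnets, and $u_l=u'_k$ for some $l,k$.
\end{enumerate}
\end{lem}

\begin{proof}
The level sets of $U$ form an equitable partition for $A\oplus A'$. Let
$\bar A$ be the matrix of block sums, indexed by the values of $U$. Let $V$ and
$V'$ be the sets of values of $u$ and $u'$. The level sets of $u$ are equitable
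for $A$, and their matrix of block sums is the restriction of $\bar A$ to
$V\times V$. The same holds for $u'$ and $V'$. It suffices to show that $V=V'$
and that corresponding level sets have the same size, since the two models then
have a common quotient.

Condition (i), applied to the indicator of a level set, gives
$\sum_{l:u_l=s}\alpha_l=\sum_{k:u'_k=s}\alpha'_k$ for every $s$. This proves
both claims.

Assume (ii). For $s\in V$ we have $\bar A_{s,t}=0$ unless $t\in V$, and the
restriction of $\bar A$ to $V\times V$ is irreducible. Hence $V$ is the set of
values which can be reached from $u_l$ along positive entries of $\bar A$.
Likewise, $V'$ is the set of values which can be reached from $u'_k=u_l$. So
$V=V'$. By irreducibility, the equations
$\bar\alpha_s\bar A_{s,t}=\bar\alpha_t\bar A_{t,s}$ and $\sum_s\bar\alpha_s=1$
determine the sizes.
\end{proof}

\subsection{Identification of the Reduced Model}

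\begin{proof}[Proof of Corollary \ref{cor:pure}]
The bound on the number of pure states and (i) are contained in Theorem
\ref{thm:MF}. For (ii), apply (d) to $A\oplus A$ with $c=(\alpha,-\alpha)$ and
$c_0=0$. Its hypothesis holds by \eqref{eq:value}. This gives the claim for all
$s>0$, and hence also for $s=0$. In (iii), $u$ is positive and therefore
unpaired. By (b) its level sets are equitable, so each is contained in a colour
class. The converse is part of Lemma \ref{lem:ferro}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
By Lemma \ref{lem:ferro} and \eqref{eq:value}, a ferromagnet has the same
margin and free energy as its reduced model. This proves the first statement.

Let the models be inequivalent and $\beta>\beta_c(\theta)$. Then
$\mu_\theta(\beta)$, $p_\theta(\beta,0)$, and all entries of $m_\theta(\beta)$
are positive. If $\beta\leq\beta_c(\theta')$, their counterparts for $\theta'$
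vanish, and we are done. Otherwise let $u,u'$ be the positive solutions, so
that $U$ is unpaired. Apply Theorem \ref{thm:MF} to $A\oplus A'$, $c$, and
$c_0=0$, and let $\beta$ be non-exceptional. By (b), Lemma \ref{lem:compare}
applies, so both of its conditions must fail. The failure of (ii) is the claim
about the entries. The failure of (i), together with (c), (d), and
$\We(U)=\Wo(U)$, gives
\[
\mu_\theta(\beta)-\mu_{\theta'}(\beta)=c\cdot\tanh U\neq0,\qquad
p_\theta(\beta,0)-p_{\theta'}(\beta,0)=c\cdot\varphi_0(U)\neq0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
Apply Theorem \ref{thm:MF} in the bias design to $A\oplus A'$, $c$, and $c_0$.
Let $h$ be non-exceptional, and let $\tanh u$ and $\tanh u'$ be any pure states
of the two models. By (b), Lemma \ref{lem:compare} applies, so its condition
(i) fails. Then (c) and (d) give $c\cdot\tanh U\neq0$ and
$c\cdot\varphi_h(U)\neq c_0$, which are the two claims. For the last statement,
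note that
\[
\lim_{N\to\infty}\frac1N\ln\IE_{\beta,0}\,e^{hS}
=p_\theta(\beta,h)-p_\theta(\beta,0),
\]
and take $c_0=p_\theta(\beta,0)-p_{\theta'}(\beta,0)$.
\end{proof}

\subsection{Reconstruction from Finitely Many Elections}

Definable sets are recalled in the Appendix. The sets to which we apply the
next lemma are definable because being a pure state, and being equivalent to a
given model, are first-order conditions in polynomials and exponentials.

\begin{lem}\label{lem:generic}
Let $X$ be a definable set of dimension less than $n$. Let
$Y\subset X\times\IR$ be definable with finite fibres $Y_x$, $x\in X$. Then
$\bigcup_{x\in X}(Y_x)^n$ is a Lebesgue null set in $\IR^n$.
\end{lem}

\begin{proof}
The set of all $(x,\tau_1,\ldots,\tau_n)$ with $\tau_1,\ldots,\tau_n\in Y_x$
projects to $X$ with finite fibres. By Theorem \ref{thm:omin}, it has dimension
less than $n$, and so does its projection to $\IR^n$.
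\end{proof}

For the rate of convergence we need an infinitesimal form of identifiability.
Fix $\theta\in\Theta$. Let $\cT_0$ be $\cT$ with the exceptional values for $A$
and $c=0$ removed. Let $\tau\in\cT_0$ and let $m=\tanh u$ be a pure state. By
(a) and the implicit function theorem, the solution $u$ continues uniquely and
analytically to nearby models. A tangent vector $\dot\theta=(\dot\alpha,\dot J)$
induces a variation $\dot A$ of $A$. Differentiating \eqref{eq:MF} shows that
the resulting variation of $\alpha\cdot m$ is
\begin{equation}\label{eq:mudot}
\dot\alpha\cdot m+\beta\,\alpha^TD(u)\big(I-\beta AD(u)\big)^{-1}\dot Am .
\end{equation}

\begin{prop}\label{prop:inf}
Let $\theta$ be reduced, $J$ invertible, and $\dot\theta\neq0$. There are only
finitely many $\tau\in\cT_0$ at which \eqref{eq:mudot} vanishes for some pure
state.
\end{prop}

We prove this in Section \ref{subsec:inf}. To define the estimator, note that
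the reduced models in $\Theta$ with a given number of groups form a locally
closed subset of a Euclidean space. So we can fix compact sets
$\Theta_1\subset\Theta_2\subset\cdots$, invariant under relabelling, whose
union is the set of reduced models in $\Theta$.

\begin{defn}\label{def:est}
Let $S^{(i)}$ be the total of the election held at $\tau_i$, and set
\[
r_N(\theta'):=\max_{i\leq n}\dist\big(S^{(i)}/N,\cS(\theta',\tau_i)\big).
\]
Let $\hat\jmath$ be the least $j$ with $\min_{\Theta_j}r_N\leq N^{-1/4}$, and
let $\hat\theta_N$ minimise $r_N$ on $\Theta_{\hat\jmath}$. If there is no such
$j$, let $\hat\theta_N$ be arbitrary.
\end{defn}

Since $\Phi$ is jointly continuous in the model and in $m$, a limit of pure
states of converging models is a pure state of the limit model. Hence $r_N$ is
lower semicontinuous, and the minima exist.

\begin{proof}[Proof of Theorem \ref{thm:finite}]
The models with at most $M$ groups form a set of dimension
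$M(M+1)/2+M-1=n-1$.

(i) Let $X$ be the set of $\theta'\in\Theta$ which are not equivalent to
$\theta$. Let $Y_{\theta'}$ be the set of $\tau\in\cT$ for which
$\cS(\theta,\tau)$ meets $\cS(\theta',\tau)$. It is finite by Theorem
\ref{thm:low} or Theorem \ref{thm:bias}. Now apply Lemma \ref{lem:generic}.

(ii) Discarding a further null set, we may assume that all $\tau_i$ lie in
$\cT_0$. The model is then non-critical at each $\tau_i$, and Lemma
\ref{lem:gauss} gives $r_N(\theta)=O_\IP(N^{-1/2})$. Set
\[
r(\theta'):=\max_{i\leq n}\,\min\big\{|s-s'|\;\big|\;s\in\cS(\theta,\tau_i),\
s'\in\cS(\theta',\tau_i)\big\}.
\]
This function is lower semicontinuous and satisfies
$r(\theta')\leq r_N(\theta)+r_N(\theta')$. By (i), the only reduced models at
which it vanishes are the relabellings of $\theta$. Let $j_0$ be the least $j$
with $\theta\in\Theta_j$. For $j<j_0$, $r$ is bounded away from $0$ on
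$\Theta_j$. So with probability tending to $1$,
\begin{equation}\label{eq:fit}
\hat\jmath=j_0\qquad\text{and}\qquad r(\hat\theta_N)\leq2r_N(\theta).
\end{equation}
On $\Theta_{j_0}$, $r$ is bounded away from $0$ outside any neighbourhood of
the relabellings of $\theta$. This proves (ii).

(iii) Apply Lemma \ref{lem:generic} to the set $X$ of non-zero tangent vectors
at $\theta$, with the finite sets of Proposition \ref{prop:inf} as fibres.
Outside another null set, there is thus no $\dot\theta\neq0$ such that at each
$\tau_i$ the expression \eqref{eq:mudot} vanishes for some pure state.

By \eqref{eq:fit} and (ii), it suffices to show that
$r(\theta')/\|\theta'-\theta\|$ is bounded away from $0$ near $\theta$. Suppose
instead that $\theta_\nu\to\theta$, $\theta_\nu\neq\theta$, and
$r(\theta_\nu)=o(\|\theta_\nu-\theta\|)$. For each $i$, choose a pure state
$m^{\nu,i}$ of $\theta_\nu=(\alpha^\nu,J^\nu)$ which attains the minimum in the
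definition of $r$. Along a subsequence,
$(\theta_\nu-\theta)/\|\theta_\nu-\theta\|$ converges to some
$\dot\theta\neq0$, and each $m^{\nu,i}$ converges to a pure state $m^i$ of
$\theta$. The set $\cS(\theta,\tau_i)$ is finite, so for large $\nu$ its
closest point to $\alpha^\nu\cdot m^{\nu,i}$ is $\alpha\cdot m^i$. Therefore
\[
\alpha^\nu\cdot m^{\nu,i}-\alpha\cdot m^i=o(\|\theta_\nu-\theta\|).
\]
For large $\nu$, the point $m^{\nu,i}$ lies on the unique continuation of
$m^i$. So \eqref{eq:mudot} vanishes at $m^i$ for every $i$, which we have
excluded.
\end{proof}

\subsection{What Totals Cannot Detect}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
Let $W$ be the space of vectors which are constant on colour classes. In the
first case, Lemma \ref{lem:ferro} shows that the model is non-critical with
pure states $\pm m^*\in W$. In the second case, the Hessian of $\Phi$ is
negative definite everywhere, so the model is non-critical and \eqref{eq:MF}
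has a unique solution. A solution for the reduced model yields a solution in
$W$, so the unique pure state $m^*$ lies in $W$. In both cases, the restriction
of $\Phi$ to $W$ is the corresponding function of the reduced model. That model
is therefore non-critical with the same pure states.

The operator $H:=\diag\big(1-(m^*_l)^2\big)^{-1}-\beta A$ preserves $W$. Being
self-adjoint, it also preserves the orthogonal complement $W^\perp$ for
$\langle\cdot,\cdot\rangle_\alpha$. Write $\hat m=w+w^\perp$ accordingly. The
vector $w$ lists the mean votes of the colour classes, so it determines $S$.

The weight in Lemma \ref{lem:gauss} is a constant multiple of the corresponding
weight of $w$ in the reduced model times
$\exp(-\frac N2\langle w^\perp,Hw^\perp\rangle_\alpha)$. The vector $w$ ranges
over the lattice of the reduced model. For fixed $w$, the vector $w^\perp$
ranges over a translate of $N^{-1}\Gamma$, where
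\[
\Gamma:=\big\{(2\kappa_l/\alpha_l)_l\;\big|\;\kappa\in\IZ^M
\text{ sums to zero on each colour class}\big\}
\]
is a lattice of full rank in $W^\perp$. The sum of the last factor over this
translate is a Riemann sum. It equals $(C+o(1))N^{\dim W^\perp/2}$, uniformly
in $w$, for some $C>0$. Hence the laws of $w$ under the two models are at total
variation distance $o(1)$.
\end{proof}

\section{Proofs of Theorem \ref{thm:MF} and Proposition \ref{prop:inf}}
\label{sec:MF}

\subsection{Arcs of Solutions}

Fix a design and any real matrix $A$. An \emph{arc} is a non-constant
real-analytic map $t\mapsto(\tau(t),u(t))$ from an open interval to the
solutions of \eqref{eq:MF}, with $u\not\equiv0$. Along an arc, $u$ is
non-constant, because a non-zero solution $u$ determines $\tau$. We work in the
field of fractions of the real-analytic functions on the interval, and set
\[
E:=\IR(e^{u_1},\ldots,e^{u_M}).
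\]
The field $E$ contains $\tanh u_l$ and $\cosh u_l$. By \eqref{eq:MF}, the field
$E(\tau)$ contains each $u_l$. Let $d\geq1$ be the dimension of the $\IQ$-span
of $u_1,\ldots,u_M$ modulo constant functions. Let $v_1,\ldots,v_r$ be
representatives, up to sign, of those functions $u_l$ which are not identically
zero.

\begin{lem}\label{lem:arc}
Along every arc:
\begin{enumerate}
\item[(i)] $E$ has transcendence degree $d$ over $\IR$, and $\tau$ is
transcendental over $E$.
\item[(ii)] No $v_a$ is constant. In the bias design, no sum $u_l+u_k$ is
constant.
\item[(iii)] $1,\tanh v_1,\ldots,\tanh v_r$ are linearly independent over
$\IR$.
\item[(iv)] $\ln\cosh v_1,\ldots,\ln\cosh v_r$ are algebraically independent
over $E(\tau)$.
\item[(v)] $\det(I-\beta AD(u))$ does not vanish identically.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Modulo constants, the $u_l$ generate a free abelian group of rank $d$.
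Choose integer combinations $y_1,\ldots,y_d$ of the $u_l$ which represent a
basis. Then
\[
u_l=\kappa_l\cdot y+\gamma_l\quad\text{with }\kappa_l\in\IZ^d,\
\gamma_l\in\IR,\qquad\text{and}\qquad E=\IR(e^{y_1},\ldots,e^{y_d}).
\]
The field $E(\tau)$ contains all $y_j$ and $e^{y_j}$, so by Theorem
\ref{thm:ax} its transcendence degree is at least $d+1$. It is generated by the
$d+1$ elements $e^{y_1},\ldots,e^{y_d},\tau$, which are therefore algebraically
independent.

(ii) In the temperature design, $u_l\in\tau E$. If $u_l$ were a non-zero
constant, we would have $\tau\in E$. In the bias design,
$u_l+u_k\in2\tau+E$, which contains no constant. Taking $k=l$ shows that no
$u_l$ is constant in that design.

For the remaining parts we replace the arc by a straight line. Choose
$\xi\in\IR^d$ which is not orthogonal to any non-zero vector of the form
$\kappa_l\pm\kappa_k$, and set
\[
\tilde u_l(s):=s\,\kappa_l\cdot\xi+\gamma_l,\qquad s\in\IR .
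\]
Then $\tilde u_l$ is constant only if $u_l$ is, and $\tilde u_l=\pm\tilde u_k$
only if $u_l=\pm u_k$. By (i), a Laurent polynomial in
$e^{y_1},\ldots,e^{y_d}$ which vanishes on the arc is the zero polynomial.
Clearing denominators, we obtain:
\begin{quote}
$(*)$ Every polynomial identity among the functions $e^{\pm y_j}$,
$\tanh u_l$, and $(\cosh u_l)^{\pm1}$ remains true when $y$ is replaced by
$s\xi$ and $u$ by $\tilde u(s)$.
\end{quote}

(iii) The function $v_a$ is replaced by $\tilde v_a(s)=\lambda_as+\delta_a$
with $\lambda_a\neq0$. Changing the sign of $v_a$ if necessary, we may assume
$\lambda_a>0$. The pairs $(\lambda_a,\delta_a)$ are distinct. By $(*)$, it
suffices to show that
\begin{equation}\label{eq:line}
\sum_ab_a\tanh(\lambda_as+\delta_a)\text{ is constant}\quad\Longrightarrow
\quad b_1=\cdots=b_r=0 .
\end{equation}
This is the lemma from \cite{Sus}, and we recall a proof. Suppose some $b_a$ is
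non-zero, and among these choose $a$ with the largest $\lambda_a$. The identity
extends to complex $s$, and the term $a$ has a pole at
$s_0=(\mathrm{i}\pi/2-\delta_a)/\lambda_a$. For any $a'$ with $b_{a'}\neq0$,
the imaginary part of $\lambda_{a'}s_0+\delta_{a'}$ lies in $(0,\pi/2]$. So the
term $a'$ has a pole at $s_0$ only if $\lambda_{a'}=\lambda_a$ and
$\delta_{a'}=\delta_a$. The pole cannot cancel, a contradiction.

(iv) Set $w_a:=\ln\cosh v_a$. Suppose $q\cdot w+q'\cdot y$ is constant for
integer vectors $q,q'$. Then $e^{q'\cdot y}\prod_a(\cosh v_a)^{q_a}$ is
constant. Applying $(*)$ and taking the logarithmic derivative in $s$, we get
\[
q'\cdot\xi+\sum_aq_a\lambda_a\tanh(\lambda_as+\delta_a)=0 .
\]
By \eqref{eq:line}, $q=0$, and then $q'=0$ by the choice of $y$. So Theorem
\ref{thm:ax} applies to the $d+r$ functions $y_j,w_a$. These functions and
their exponentials lie in $E(\tau)(w_1,\ldots,w_r)$, which therefore has
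transcendence degree at least $d+r+1$. Since $E(\tau)$ has transcendence degree
$d+1$, the claim follows.

(v) In the temperature design, the determinant is a polynomial in $\tau$ with
coefficients in $E$ and constant term $1$, so it is non-zero by (i). In the
bias design, suppose it vanishes identically. By $(*)$,
$\det(I-\beta AD(\tilde u(s)))=0$ for all $s$. By (ii), no $\tilde u_l$ is
constant, so $D(\tilde u(s))\to0$ as $s\to\infty$. The determinant then tends
to $1$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:MF}}

We first prove that the sets in question are finite and then bound their sizes.

\emph{Fixed parameters.} Suppose \eqref{eq:MF} has infinitely many solutions at
some $(\beta,h)$. By Theorem \ref{thm:omin}, the solution set contains a
non-constant analytic curve. This is an arc in the bias design with constant
$\tau$, contradicting Lemma \ref{lem:arc}(i).

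\emph{Exceptional pairs.} The \emph{pattern} of $u\in\IR^M$ records which of
the equations $u_l=u_k$ and $u_l=-u_k$ hold. There are at most $2^{2M^2}$
patterns. The pattern determines $\Wo(u)$, $\We(u)$, and whether $u$ is
unpaired.

Consider first $u=0$. In the bias design this forces $\tau=0$. In the
temperature design, (b)--(d) hold trivially, and (a) fails for at most $M$
values of $\tau$.

Now fix any other pattern and one of the properties (a)--(d). Let $B$ be the
set of solution pairs with this pattern which violate this property. Suppose
$B$ is infinite. By Theorem \ref{thm:omin}, it contains an arc. Write
$u=\sum_av_a\epsilon_a$ along the arc, with vectors
$\epsilon_a\in\{-1,0,1\}^M$ of disjoint supports. As the pattern is fixed, at
every point of the arc $\Wo:=\Wo(u)$ is spanned by the $\epsilon_a$, and
$\We:=\We(u)$ is spanned by the vectors $|\epsilon_a|$ of absolute values. We
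have $\tanh u=\sum_a\tanh(v_a)\epsilon_a$, so Lemma \ref{lem:arc}(iii) shows
that
\begin{equation}\label{eq:span}
\text{the vectors }\tanh u(t)\text{ span }\Wo .
\end{equation}
We obtain a contradiction for each of the four properties.

(a) By Lemma \ref{lem:arc}(v), this property holds somewhere on the arc.

(b) In the bias design, the pattern is unpaired by Lemma \ref{lem:arc}(ii), so
$\one\in\Wo$. In the temperature design, $h=0$. In both cases
$\beta A\tanh u(t)=u(t)-h\one\in\Wo$ for all $t$. By \eqref{eq:span}, $\Wo$ is
invariant.

(c) If $c\cdot\tanh u(t)=0$ for all $t$, then $c$ annihilates $\Wo$ by
\eqref{eq:span}.

(d) If $c\cdot\varphi_h(u)=c_0$ along the arc, then
\[
\sum_a\big(c\cdot|\epsilon_a|\big)\ln\cosh v_a
=c_0+\frac12\sum_lc_l(u_l-h)\tanh u_l\in E(\tau).
\]
By Lemma \ref{lem:arc}(iv), all coefficients on the left vanish, so $c$
annihilates $\We$.

Thus $B$ is finite.

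\emph{Counting.} A non-empty set $B$ is defined by \eqref{eq:MF}, the condition
$\beta>0$, the pattern, and at most one further equation, namely the vanishing
of the determinant or the hypothesis of (c) or (d). Introduce variables
$m_l,w_l,\sigma,\rho$ subject to
\[
m_l(e^{2u_l}+1)=e^{2u_l}-1,\qquad2e^{w_l}e^{u_l}=e^{2u_l}+1,\qquad
\beta\sigma^2=1,\qquad\rho\,\Pi(u)=1,
\]
where $\Pi$ is the product of those forms $u_l\pm u_k$ which do not vanish in
the pattern. The first two equations say that $m=\tanh u$ and $w=\ln\cosh u$.
So $B$ is the projection of a subset of $\IR^{3M+3}$ defined by polynomial
equations of degree at most $3M^2$ in the variables and their exponentials. By
Theorem \ref{thm:khov}, that subset has at most $L(M)$ connected components.
Each projects to a single point, since $B$ is finite. Summing over patterns and
properties gives a bound of the same form. The same argument bounds the number
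of solutions at fixed $(\beta,h)$.\qed

\subsection{Proof of Proposition \ref{prop:inf}}\label{subsec:inf}

Here $M$ denotes the number of groups of $\theta$. Suppose the claim fails. By
Theorem \ref{thm:omin}, there is an arc along which $\tau\in\cT_0$,
$m=\tanh u$ is a pure state, and \eqref{eq:mudot} vanishes. At each of its
points $u$ is unpaired, by Lemma \ref{lem:ferro} in the temperature design and
by (b) in the bias design. By (b), the level sets of $u$ are then equitable. As
$\theta$ is reduced, they are singletons. So we can take $v_l=u_l$ for all $l$
in Lemma \ref{lem:arc}.

We claim that $d=M$. Let $q\in\IQ^M$ be such that
$q\cdot u=\beta q^TAm+h\,q\cdot\one$ is constant. Since $\tau\notin E$, the
function $q^TAm$ is zero in the temperature design and constant in the bias
design. Lemma \ref{lem:arc}(iii) gives $q^TA=0$, and $q=0$ follows because $A$
is invertible.

Since $e^{2u_l}=(1+m_l)/(1-m_l)$, Lemma \ref{lem:arc}(i) now shows that
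$m_1,\ldots,m_M,\tau$ are algebraically independent. Multiplying
\eqref{eq:mudot} by the determinant, we conclude that
\begin{equation}\label{eq:poly}
\det(I-\beta AD)\,\dot\alpha\cdot m
+\beta\,\alpha^TD\adj(I-\beta AD)\dot Am=0,\qquad D=\diag(1-m_l^2),
\end{equation}
holds for \emph{all} $m\in\IR^M$. In the temperature design it also holds for
all $\beta$, and we fix $\beta=1$.

For $m\in\{-1,1\}^M$ we have $D=0$, so $\dot\alpha\cdot m=0$. Hence
$\dot\alpha=0$. Next fix $l$, and let $m_l\in(-1,1)$ and $m_k=\pm1$ for
$k\neq l$. Then $I-\beta AD$ differs from $I$ only in column $l$, so row $l$ of
its adjugate is the $l$-th unit vector. Thus \eqref{eq:poly} reads
\[
\beta\alpha_l(1-m_l^2)(\dot Am)_l=0 .
\]
These vectors $m$ span $\IR^M$, so row $l$ of $\dot A$ vanishes. Hence
$\dot A=0$. Together with $\dot\alpha=0$ this gives $\dot\theta=0$, a
contradiction.\qed

\appendix
\section{Appendix}

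We use three results from the literature. The first is \cite[Theorem 3]{Ax},
applied to the field of fractions of the real-analytic functions on an interval
with the derivation $\mathrm{d}/\mathrm{d}t$.

\begin{thm}[Ax]\label{thm:ax}
Let $y_1,\ldots,y_d$, $d\geq1$, be real-analytic functions on an open interval,
no non-trivial rational linear combination of which is constant. Then
$\IR(y_1,\ldots,y_d,e^{y_1},\ldots,e^{y_d})$ has transcendence degree at least
$d+1$ over $\IR$.
\end{thm}

A set is \emph{definable} if it is obtained by finitely many Boolean operations
and coordinate projections from zero sets of real polynomials in
$x_1,\ldots,x_\nu,e^{x_1},\ldots,e^{x_\nu}$. These sets form an o-minimal
structure \cite{Wil}. For the next theorem, see \cite[Section 8]{DM} and
\cite[Chapter 4]{vdD}.

\begin{thm}[Wilkie; van den Dries and Miller]\label{thm:omin}
Every definable set is a finite union of connected real-analytic submanifolds.
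In particular, an infinite definable set contains a non-constant analytic
curve. The dimension of a definable set does not increase under a projection,
and it is preserved if the fibres are finite.
\end{thm}

The third result is from \cite{Kho}; see also \cite[Corollary 3.3]{GV}.

\begin{thm}[Khovanskii]\label{thm:khov}
There is an absolute constant $C$ such that the common zero set in $\IR^\nu$ of
finitely many real polynomials of degree at most $\delta\geq1$ in
$x_1,\ldots,x_\nu,e^{x_1},\ldots,e^{x_\nu}$ has at most
$2^{C\nu^2}\delta^{C\nu}$ connected components.
\end{thm}

The last two lemmas follow from standard arguments, concavity and Laplace's
method respectively. We include the proofs for completeness.

\begin{lem}\label{lem:ferro}
Let $\theta$ be a ferromagnet and $h=0$. For $\beta\leq\beta_c$, the only pure
state is $0$. For $\beta>\beta_c$, equation \eqref{eq:MF} has a unique positive
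solution $u$, the pure states are $\pm\tanh u$, and the model is non-critical.
The vector $u$ is constant on the blocks of every equitable partition, where it
equals the positive solution for the quotient.
\end{lem}

\begin{proof}
We have $\Phi(|m|)\geq\Phi(m)$, with equality only if $A_{l,k}m_lm_k\geq0$ for
all $l,k$. So if $m$ is a pure state, then so is $|m|$. By irreducibility, a
non-negative solution of \eqref{eq:MF} is zero or positive. Again by
irreducibility, all entries of a non-zero pure state then have the same strict
sign.

Let $u,v$ be positive solutions and suppose $s:=\min_lu_l/v_l<1$. Strict
concavity gives $\tanh u\geq\tanh(sv)>s\tanh v$ entrywise. By \eqref{eq:MF},
$u>sv$, contradicting the choice of $s$. So $u\geq v$, and by symmetry $u=v$.

As $s>\tanh s>s(1-\tanh^2s)$ for $s>0$, a positive solution satisfies
$\beta Au>u>\beta AD(u)u$. By the Perron-Frobenius theorem, $\beta>\beta_c$ and
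$\beta AD(u)$ has spectral radius less than $1$. Conversely, if
$\beta>\beta_c$, the Hessian $\beta A-I$ of $\Phi$ at $0$ has a positive
eigenvalue, so $0$ is not a pure state.

A quotient of $\theta$ is a ferromagnet. It has the same $\beta_c$, since its
positive eigenvector yields a positive eigenvector of $A$. Its positive
solution likewise yields a positive solution for $\theta$, which must be $u$.
\end{proof}

\begin{lem}\label{lem:gauss}
Let the model be non-critical, with pure states $m^{(a)}=\tanh u^{(a)}$,
$a=1,\ldots,K$. Set $D_a:=D(u^{(a)})$ and $H_a:=D_a^{-1}-\beta A$. The law of
$\hat m$ is at total variation distance $o(1)$ from the probability measure on
the lattice $\prod_l(1+2\IZ/N_l)$ with weights proportional to
\[
g_N(m):=\sum_{a=1}^K(\det D_a)^{-1/2}\exp\Big(-\frac N2
\big\langle m-m^{(a)},H_a(m-m^{(a)})\big\rangle_\alpha\Big).
\]
Moreover, $\min_a\|\hat m-m^{(a)}\|=O_\IP(N^{-1/2})$.
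\end{lem}

\begin{proof}
Write $p=\max\Phi$ and $\Delta(m)=\min_a\|m-m^{(a)}\|$. By Stirling's formula,
$\IP(\hat m=m)$ is proportional to a weight $q_N(m)$ which is at most
$CN^{M/2}e^{N(\Phi(m)-p)}$ on $[-1,1]^M$ and satisfies
\[
q_N(m)=(1+o(1))\prod_l(1-m_l^2)^{-1/2}\,e^{N(\Phi(m)-p)}
\]
uniformly on compact subsets of $(-1,1)^M$. Non-criticality and compactness
give $\Phi-p\leq-C'\Delta^2$ for some $C'>0$. So under both $q_N$ and $g_N$,
the lattice points with $\Delta>R/\sqrt N$ have total weight at most
$(\varepsilon(R)+o(1))N^{M/2}$, where $\varepsilon(R)\to0$ as $R\to\infty$. On
the remaining points, $q_N/g_N\to1$ uniformly by Taylor's theorem. For
$R\geq1$, their total weight is at least a fixed positive multiple of
$N^{M/2}$. Letting $N\to\infty$ and then $R\to\infty$ proves both statements.
\end{proof}

\end{document}
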